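# Thresholds for the Number of Extensions of Compact Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An argumentation framework with $n$ arguments has at most $3^{n/3}$ naive, stable, preferred, stage or semi-stable extensions. Baumann et al. (2014) showed that compact frameworks, in which every argument lies in an extension, skip some numbers below the maximum. They left open which numbers occur. We answer three questions asymptotically in $n$. (1) Where is the first gap? It lies at $3^{(n-(\gamma+o(1))\log^2 n/\log\log n)/3}$, with $\gamma=1/2$ for naive semantics and $\gamma=1/4$ for stable and preferred semantics. For stage and semi-stable semantics it lies much later, at $3^{n/3}/n^{\Theta(1)}$. (2) How many numbers occur altogether? The same formulas apply, so almost all numbers below the maximum are impossible. (3) Do compactness and connectedness affect this count? Neither changes the formulas.

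## 1 Introduction

An abstract argumentation framework (AF) represents a debate as a directed graph (Dung 1995). A semantics selects the sets of arguments, called extensions, that can be accepted together. One way to compare semantics is to ask which outcomes they can produce. For the semantics considered here, this is well understood when auxiliary arguments are free (Dunne et al. 2015). Baumann et al. (2014) asked what remains possible for *compact* AFs, where each argument has to belong to an extension. This line of work is continued in (Baumann et al. 2016).

One of their main tools is counting. Take two triangles and one pair of mutually attacking arguments. This AF has $18$ extensions, the maximum for eight arguments. No AF with eight arguments has exactly $17$. Hence no family of $17$ sets over eight arguments can be realized compactly, whatever its structure.

Building on (Baumann and Strass 2013), Baumann et al. (2014) give the two largest numbers of extensions for every $n$, and the largest one for connected AFs. Each value is the same for naive, stable, preferred, stage and semi-stable semantics. They leave open the set $\mathcal P(n)$ of all attainable numbers and its counterpart $\mathcal P^c(n)$ for connected AFs. Elementary constructions reach every number up to about $2^{n/3}$, far below the maximum of about $3^{n/3}$.

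The closest further results concern undirected graphs. Dainiak (2011) studies small bipartite graphs with a given number of maximal independent sets. The possible numbers of *all* independent sets, or equivalently cliques, are studied by Erdős and Erné (1986), Kovács and Nagy (2025), and Neve, Pokrovskiy and Shapiro (2026).

Our first construction shares the architecture of Kovács and Nagy: a few control vertices address the digits of the count, and joins add up the contributions. Chandran, Gajjala and Meel (2025) use a related digit table for DNF formulas. Kovács and Nagy cancel all side effects of changing a digit, whereas we allow side effects on more significant digits. Section 4.1 adapts their count of isomorphism types. The effects of attack direction, defence and range, which separate the semantics below, do not arise in these works.

Our contributions are as follows.

- For naive, stable and preferred semantics we locate the threshold up to which all numbers of extensions occur, with the exact constant in the second-order term. Directed attacks halve this constant. Passing from stable to preferred semantics does not change it.
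- For stage and semi-stable semantics we show that the threshold is polynomially far from the maximum. We do not determine the exponent.
- Our constructions are compact and connected, while our impossibility results hold for all AFs.

## 2 Preliminaries

An AF is a pair $F=(A,R)$, where $A$ is a finite non-empty set of arguments and $R\subseteq A\times A$ is the attack relation. The *range* $E^+$ of $E\subseteq A$ consists of $E$ and all arguments it attacks. A set is *conflict-free* if it attacks none of its members. It is *admissible* if, in addition, it attacks all attackers of its members. A set $E$ is

- *naive* (*preferred*) if it is a maximal conflict-free (admissible) set;
- *stable* if it is conflict-free and $E^+=A$;
- *stage* (*semi-stable*) if it is conflict-free (admissible) and its range is maximal among such sets.

Maximality refers to inclusion. We write $\sigma(F)$ for the set of extensions under $\sigma\in\{\mathit{naive},\mathit{stb},\mathit{pref},\mathit{stage},\mathit{sem}\}$. The AF is *$\sigma$-compact* if $\bigcup\sigma(F)=A$. We call it *symmetric* if all attacks are mutual and no argument attacks itself.

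We use the following standard facts (see Baroni, Caminada and Giacomin 2011). We have $\mathit{stb}(F)\subseteq \mathit{sem}(F)\subseteq \mathit{pref}(F)$ and $\mathit{stb}(F)\subseteq \mathit{stage}(F)\subseteq \mathit{naive}(F)$. If a stable extension exists, then stable, stage and semi-stable extensions coincide. In symmetric AFs, naive and stable extensions coincide.

Let $G_F$ be the simple undirected graph underlying $F$. We call $F$ connected if $G_F$ is. The number of maximal independent sets of a graph $G$ is denoted by $\mathrm{mis}(G)$. For $n$ vertices it is at most $3^{n/3}$ (Moon and Moser 1965), and at most $2^{n/2}$ if $G$ is triangle-free (Hujter and Tuza 1993). Logarithms without a subscript are binary, and
$$\lambda(n)=\frac{(\log n)^2}{\log\log n}.$$

**Lemma 1.** *Let $F$ have $n$ arguments and let $Y\subseteq A$. Under each of the five semantics, at most $\mathrm{mis}(G_F-Y)\le 3^{(n-|Y|)/3}$ extensions are disjoint from $Y$.*

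*Proof.* The union of two distinct naive extensions, or of two distinct preferred extensions, contains an edge of $G_F$. So each maximal independent set of $G_F-Y$ contains at most one extension. ∎

## 3 Spectra of Compact AFs

**Definition 1.** Let $\mathcal Q_\sigma(n)$ be the set of values $|\sigma(F)|$ over all AFs with $n$ arguments. The *spectrum* $\mathcal P_\sigma(n)$ is the subset attained by $\sigma$-compact AFs, and $\mathcal P^c_\sigma(n)$ is the subset attained by connected $\sigma$-compact AFs.

Put $\gamma_{\mathit{naive}}=\frac12$ and $\gamma_{\mathit{stb}}=\gamma_{\mathit{pref}}=\frac14$. The next two theorems are our main results. Their second parts are proved in Section 4 and their first parts in Section 5.

**Theorem 2.** *Let $\sigma\in\{\mathit{naive},\mathit{stb},\mathit{pref}\}$ and $0<\varepsilon<\frac14$. For all sufficiently large $n$:*

1. *$\mathcal P^c_\sigma(n)$ contains every integer $k$ with $2\le k\le 3^{(n-(\gamma_\sigma+\varepsilon)\lambda(n))/3}$.*
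2. *At most $3^{n/3}\,2^{-n^{\varepsilon/4}}$ members of $\mathcal Q_\sigma(n)$ are at least $3^{(n-(\gamma_\sigma-\varepsilon)\lambda(n))/3}$.*

**Theorem 3.** *Let $\sigma\in\{\mathit{stage},\mathit{sem}\}$. There is a constant $C$ such that for all sufficiently large $n$:*

1. *$\mathcal P^c_\sigma(n)$ contains every integer $k$ with $2\le k\le 3^{(n-C\log n)/3}$.*
2. *At most $2^{n^{2/3}}$ members of $\mathcal Q_\sigma(n)$ are at least $3^{(n-(\log n)/250)/3}$.*

**Corollary 4.** *The sizes of $\mathcal P^c_\sigma(n)$, $\mathcal P_\sigma(n)$ and $\mathcal Q_\sigma(n)$, and the least positive integer outside $\mathcal P_\sigma(n)$, are all of the form*
$$3^{(n-(\gamma_\sigma+o(1))\lambda(n))/3}\quad\text{for }\sigma\in\{\mathit{naive},\mathit{stb},\mathit{pref}\},$$
*and of the form $3^{n/3}/n^{\Theta(1)}$ for $\sigma\in\{\mathit{stage},\mathit{sem}\}$.*

*Proof.* Part 1 of each theorem gives the lower bounds, since AFs without attacks show $1\in\mathcal P_\sigma(n)$. In part 2, the number of exceptions is smaller than the threshold, which gives the upper bounds on the sizes. The first gap is at most $|\mathcal P_\sigma(n)|+1$. ∎

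Although the spectra share their two largest elements, they therefore depend on the semantics.

**Corollary 5.** *For large $n$ and $\theta\in\{\mathit{stage},\mathit{sem}\}$, we have $\mathcal P_{\mathit{naive}}(n)\subsetneq\mathcal P_{\mathit{stb}}(n)\subsetneq\mathcal P_\theta(n)$ and $\mathcal P_\theta(n)\not\subseteq\mathcal P_{\mathit{pref}}(n)$.*

*Proof.* The first inclusion follows by making all attacks mutual. The second holds because stable-compact AFs have a stable extension. The rest follows from the sizes in Corollary 4. ∎

## 4 Numerical Limits of AFs

### 4.1 Frameworks with Many Extensions

We first show that an AF with many extensions consists mostly of triangles. The graph inequality in the proof follows from (Palmer and Patkós 2023); see also (Kahn and Park 2020).

**Lemma 6.** *Let $F$ have $n$ arguments and at least $3^{(n-\delta)/3}$ extensions under one of the five semantics. Then there is a set $D$ of at most $19\delta$ arguments such that $G_F-D$ is a disjoint union of triangles.*

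*Proof.* For an $n$-vertex graph $G$, let $m$ be largest such that $G$ has an induced disjoint union of $m$ triangles. We show by induction that $\mathrm{mis}(G)\le 2^{n/2}(3/2^{3/2})^m$.

If a vertex $v$ has degree at least three, let $N[v]$ be its closed neighbourhood. The bound follows from $\mathrm{mis}(G)\le \mathrm{mis}(G-v)+\mathrm{mis}(G-N[v])$ and $2^{-1/2}+2^{-2}<1$. Otherwise every triangle is a component, and the Hujter–Tuza bound applies to the rest.

For $G=G_F$ and $d=n-3m$, Lemma 1 now gives $3^{(n-\delta)/3}\le3^{(n-d)/3}2^{d/2}$. Hence $d\le\delta/(1-\frac32\log_32)\le19\delta$. ∎

*Proof of Theorem 3(2).* Here $d=|D|\le0.076\log n$. There are at most $2^{9+6d}\le\sqrt n$ patterns for the attacks inside a triangle and between it and $D$. Up to isomorphism, $F$ is determined by its restriction to $D$ and the number of triangles of each pattern. This leaves $2^{O(\sqrt n\log n)}$ frameworks. ∎

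Let $D$ be any set such that $G_F-D$ is a disjoint union of triangles. The *trace* of an extension $E$ is the pair $(J,U)=(E\cap D,\ D\setminus E^+)$.

**Lemma 7.** *For stable and preferred semantics, the triangles in Lemma 6 can be taken to be symmetric, with $|D|=O(\delta)$.*

*Proof.* Fix a trace $(J,U)$ and a triangle $\Delta$. Suppose that preferred extensions $E,E'$ with this trace satisfy $E\cap\Delta=\emptyset$ and $E'\cap\Delta=\{x\}$. Both attack the same members of $D$, and every attacker of $x$ in $\Delta$ is attacked by $J\cup\{x\}$. So $E\cup\{x\}$ is admissible, a contradiction.

Thus $E\cap\Delta$ takes at most three values for this trace. If it takes three, they are the three singletons. Then $\Delta$ has no self-attack and $J$ attacks nothing in it. Each member must therefore answer the attacks from within $\Delta$ itself, so $\Delta$ is symmetric.

If $h$ triangles are not symmetric, we obtain $3^{(n-\delta)/3}\le|\mathit{pref}(F)|\le3^{|D|}3^{n/3}(2/3)^h$. Hence $h=O(\delta)$, and we move these triangles into $D$. ∎

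### 4.2 Counting Stable and Preferred Extensions

Assume now that all triangles outside $D$ are symmetric, and let $d=|D|$. For $v\in D$, let $I(v)$ be the set of triangle arguments attacking $v$, and $O(v)$ the set of those attacked by $v$. Put $N(v)=I(v)\cup O(v)$. We extend this notation to subsets of $D$ by taking unions.

**Definition 2.** Let $J,U\subseteq D$ be disjoint.

- A triangle argument is *available* for $(J,U)$ if it lies outside $N(J)\cup O(U)$. A triangle is *live* if it has an available argument, and *dead* otherwise.
- The pair is *sound* if $J$ is conflict-free, there is no attack between $J$ and $U$, and no dead triangle meets $I(J)\setminus O(J)$.
- A set is *based on* the pair if it consists of $J$ and one available argument from each live triangle, and attacks all of $D\setminus(J\cup U)$. It is *exact* if it also attacks nothing in $U$.
- A sound pair is *extendable* if there are a sound pair $(J',U')$ and a set $T$ of at most $d$ triangle arguments such that
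  - $J\subseteq J'\subseteq J\cup U$ and $U'\subsetneq U$;
  - the members of $T$ are available for $(J',U')$ and lie in distinct triangles that are dead for $(J,U)$;
  - $J'\cup T$ attacks all of $U\setminus(J'\cup U')$.

**Lemma 8.** *The preferred extensions are precisely the exact sets of sound, non-extendable pairs. The stable extensions are precisely the exact sets of sound pairs with $U=\emptyset$.*

*Proof.* A set based on a sound pair is conflict-free. Its attackers in $D$ lie outside $J\cup U$, so it attacks them. An attacker in a live triangle is attacked by the argument chosen there. An attacker in a dead triangle lies in $I(J)$, hence in $O(J)$. So the set is admissible. If it is exact, its trace is $(J,U)$.

Conversely, let $E$ be preferred with trace $(J,U)$. Its triangle arguments are available. It meets every live triangle, since otherwise an available argument could be added. So $E$ is exact, and admissibility implies that $(J,U)$ is sound.

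If a pair with $U=\emptyset$ is sound, all its dead triangles lie in $O(J)$, so its exact sets are stable. This proves the second statement.

It remains to show that an exact set $E$ of a sound pair $(J,U)$ fails to be preferred if and only if the pair is extendable.

Let $E'\supsetneq E$ be preferred with trace $(J',U')$. Then $J\subseteq J'\subseteq J\cup U$ and $U'\subseteq U$. Equality $U'=U$ would give $J'=J$ and hence $|E'|=|E|$. Each member of $U\setminus(J'\cup U')$ is attacked by $J'$ or by a triangle argument in $E'\setminus E$. Such an argument lies in a triangle that is dead for $(J,U)$. Choosing one wherever needed gives $T$.

Now let $(J',U')$ and $T$ be given. The triangle arguments of $E$ avoid $N(J\cup U)$, so they are available for $(J',U')$. Extend $E\cup J'\cup T$ by an available argument from each remaining triangle that is live for $(J',U')$. The result is based on $(J',U')$, hence admissible. Its range contains $U\setminus U'\neq\emptyset$, so it properly contains $E$. ∎

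Call the pairs in Lemma 8 *good* for the respective semantics. We apply inclusion–exclusion to the set $K$ of arguments that should be attacked but are not. This gives
$$|\sigma(F)|=\sum_{(J,U)\text{ good}}\ \sum_{K\subseteq D\setminus(J^+\cup U)}(-1)^{|K|}\prod_{\Delta\text{ live}}|\Delta\setminus Y|,\qquad Y=N(J\cup U)\cup I(K).\tag{1}$$
Let $m_i(Y)$ be the number of triangles with exactly $i$ arguments outside $Y$. The product in (1) is
$$\begin{cases}2^{m_2(Y)}3^{m_3(Y)}&\text{if }m_0(Y)=m_0(N(J)\cup O(U)),\\0&\text{otherwise.}\end{cases}\tag{2}$$
In particular, it is at most $3^{(n-|Y|)/3}$.

### 4.3 A Scale with Too Little Information

We will find a number $t$ such that $o(t)$ bits determine $|\sigma(F)|$ up to an error of roughly $3^{(n-t)/3}$. The next lemma chooses $t$.

**Lemma 9.** *Fix $0<\eta<\frac18$. Let $n$ be large, $\ell=\log n$ and $w=\lceil(1+\eta)\log\ell\rceil$. Consider a list of at most $2\ell^2$ non-negative numbers, of which at most $(\frac12-2\eta)\lambda(n)$ exceed $n^\eta$. Then there is an integer $u\in[2\eta\ell,\ell]$ such that, for $t=2^u$,*

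- *at most $(1-\eta)u$ entries lie in $(2^{-w}t,t]$, and*
- *the entries not exceeding $2^{-w}t$ have sum at most $t\ell^{-\eta/2}$.*

*Proof.* For $u$ in the given interval, let $a_u$ be the count in the first condition and $2^ub_u$ the sum in the second. Entries up to $n^\eta$ contribute nothing to $\sum a_u$, and $o(1)$ in total to $\sum b_u$. Any other entry contributes at most $w$ to $\sum a_u$ and at most $2^{1-w}$ to $\sum b_u$. Hence
$$\sum a_u\le(1+\eta+o(1))(1-4\eta)\frac{\ell^2}2,\qquad\sum b_u\le\ell^{1-\eta}.$$
So the second condition fails for only $o(\ell)$ values of $u$. If the first failed for all other values, we would have $\sum a_u\ge(1-\eta)(1-4\eta^2-o(1))\ell^2/2$. This is impossible, since $(1-\eta)(1-4\eta^2)-(1+\eta)(1-4\eta)=2\eta+4\eta^3>0$. ∎

*Proof of Theorem 2(2).* Put $\eta=\varepsilon/4$, $\ell=\log n$ and $\delta=(\gamma_\sigma-\varepsilon)\lambda(n)$. Suppose that $|\sigma(F)|\ge3^{(n-\delta)/3}$. For naive semantics, replace self-attacking arguments by isolated ones and make all attacks mutual. This preserves the count, so we may instead count the stable extensions of a symmetric AF. Take $D$ from Lemma 7, so that $d\le\ell^2$.

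*Choosing the scale.* Suppose that $h$ arguments $v\in D$ satisfy $|N(v)|>n^\eta$. An extension avoids either all of them or one of their sets $N(v)$. By Lemma 1,
$$3^{(n-\delta)/3}\le3^{(n-h)/3}+d\,3^{(n-n^\eta)/3},$$
so $h\le\delta+1$.

Each $v\in D$ has two *links*: $I(v)$, of *weight* $|I(v)|$, and $O(v)$, of weight $|N(v)|$. In the naive case they coincide and count as one. In all cases at most $(\frac12-2\eta)\lambda(n)$ links have weight above $n^\eta$. Apply Lemma 9 to the weights to obtain $u$ and $t$. A link is *retained* if its weight is at most $t$. A retained link is *small* if its weight is at most $2^{-w}t$, and *medium* otherwise.

*Truncating the sum.* Keep only those terms of (1) in which both links of every $v\in J\cup U$, and the link $I(v)$ of every $v\in K$, are retained. Let $k'$ be their sum. Each omitted term has $|Y|>t$, so
$$\bigl||\sigma(F)|-k'\bigr|\le4^d\,3^{(n-t)/3}.\tag{3}$$

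*A short record.* A *face* is a non-empty subset of a triangle. The *type* of a face, or of a single argument, is the set of retained links that meet it. Call a triangle *special* if its arguments have, in total, more than $j=\eta u/(6\log\ell)$ incidences with small links. Call it *ordinary* otherwise. The faces of ordinary triangles have at most
$$2^{(1-\eta)u}(2\ell^2+1)^j\le t^{1-\eta/2}$$
possible types. We record:

1. the restriction of $F$ to $D$, and which links are small or medium;
2. the three argument types of each special triangle;
3. the number of faces of ordinary triangles of each size and type;
4. the three argument types of each triangle in a *sample*.

The sample is chosen as follows. For each type $\tau$ and each pair $L,L'$ of retained links, take $d+1$ ordinary triangles $\{x,y,y'\}$ in which $x$ has type $\tau$, $y\in L$ and $y'\in L'$. If there are fewer, take all of them.

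Items 1, 3 and 4 need $t^{1-\eta/2}\ell^{O(1)}$ bits. A special triangle needs $3u$ bits for the medium links and $O(\log\ell)$ bits per incidence with a small link. By the choice of $j$, this is $O(\log\ell)$ bits per such incidence altogether. So item 2 needs $O(t\ell^{-\eta/2}\log\ell)$ bits. Since $t\ge n^{2\eta}$, the record has $o(t)$ bits, uniformly in $F$.

*The record determines $k'$.* Let $Y$ be a union of retained links. Items 2 and 3 give the number of faces of size $s$ disjoint from $Y$, which is $\sum_i\binom is m_i(Y)$. The values for $s=3,2,1$ and the total number of triangles determine all $m_i(Y)$. So the record determines (2) for each kept term.

It remains to decide which pairs with retained links are good. We claim that this can be decided after deleting all ordinary triangles outside the sample. Suppose that $x$ lies in a deleted triangle that is dead for $(J,U)$. The other two arguments of this triangle lie in links $L,L'$ among those making up $N(J)\cup O(U)$. The sample contains $d+1$ triangles with one argument of the same type as $x$ and the other two in $L$ and $L'$. All of these are dead for $(J,U)$.

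Consequently, a dead triangle that violates soundness can be replaced by a surviving one. This applies equally to the pairs $(J',U')$ in the definition of extendability, since $J'\cup U'\subseteq J\cup U$. The at most $d$ members of a witness $T$ can also be replaced one at a time, keeping their types and keeping their triangles distinct. Conversely, every witness among the surviving triangles is a witness in $F$. This proves the claim.

*Counting.* For each $t$, the number $k'$ takes at most $2^{o(t)}$ values. By (3), these account for at most $2^{o(t)}3^{(n-t)/3}\le3^{n/3}2^{-t/3}$ values of $|\sigma(F)|$. Summing over the at most $\ell$ choices of $t\ge n^{2\eta}$ gives less than $3^{n/3}2^{-n^\eta}$. ∎

## 5 Numerical Capabilities of Compact AFs

We begin with two elementary tools. The operations in the first are those used by Baumann et al. (2014).

**Lemma 10.**

1. *For every $h\ge1$ there is a symmetric AF $H_h$ with $h$ stable extensions and at most $1+3\log h$ arguments.*
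2. *For $n\ge2$ and each of the five semantics, $\mathcal P^c_\sigma(n)\subseteq\mathcal P^c_\sigma(n+1)$.*

*Proof.* (1) Start with one argument. A new disjoint pair of mutually attacking arguments doubles the count. A new argument in mutual conflict with all others adds one. Follow the binary expansion of $h$.

(2) Add a twin of some argument, with the same attackers and targets. Every naive or preferred extension contains both twins or neither. On such sets, identifying the twins preserves conflict-freeness, admissibility and inclusion of ranges in both directions. ∎

### 5.1 Tables

Fix an even integer $\beta\ge2$. Put $q=\binom\beta{\beta/2}$ and $\kappa=\beta+q+1$. The ratio $\beta/\log q$ is at most $2$ and tends to $1$ as $\beta$ grows.

**Definition 3.** The *table of length $t=q^r$* has an *address set* $V$, consisting of disjoint blocks $V_0,\dots,V_{r-1}$ of size $\beta$. List the subsets of $V_i$ of size $\beta/2$ as $V_{i,0},\dots,V_{i,q-1}$. For $0\le j<t$ with base-$q$ digits $j_i$, put $S_j=\bigcup_iV_{i,j_i}$. The table has a set $X$ of *cells*, each labelled by a subset of $V$:

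- for each $v\in V$, a *private cell* $p_v$ labelled $V\setminus\{v\}$;
- for each $j<t$, a *mark* $x_j$ labelled $S_j$;
- for each $i<r$ and $c<q$, exactly $cq^i$ cells labelled $(V\setminus V_i)\cup V_{i,c}$.

Let $X_v$ be the set of cells whose label omits $v$. For $J\subseteq V$, let $\mathrm{free}(J)=X\setminus\bigcup_{v\in J}X_v$. For an integer $f\ge0$ and a set $Z$ of marks, define
$$W^\pm(f,Z)=3^f\sum_{J\subseteq V}(\pm1)^{|J|}\,3^{|\mathrm{free}(J)\setminus Z|}.$$

Note that $|X|=\beta r+t+q(t-1)/2\le\kappa t$.

**Lemma 11.** *Adding $x_j$ to $Z$, or removing it, changes $W^\pm(f,Z)$ by a number divisible by $3^e$ but not by $3^{e+1}$, where $e=f+|V|/2+j$.*

*Proof.* The set $\mathrm{free}(J)$ consists of the cells whose label contains $J$. So for $x_j\notin Z$,
$$W^\pm(f,Z)-W^\pm(f,Z\cup\{x_j\})=2\cdot3^f\sum_{J\subseteq S_j}(\pm1)^{|J|}3^{|\mathrm{free}(J)\setminus Z|-1}.$$
The set $\mathrm{free}(S_j)$ consists of $|V|/2$ private cells, the mark $x_j$, and $j$ cells of the third kind. Thus $J=S_j$ contributes $\pm2\cdot3^e$. Every proper subset of $S_j$ frees a further private cell, so it contributes a multiple of $3^{e+1}$. ∎

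**Example 1.** For $\beta=2$ and $r=1$ we have $W^+(0,\emptyset)=280$. Adding $x_0$ to $Z$ subtracts $168=3\cdot56$. Adding $x_1$ instead subtracts $180=9\cdot20$.

### 5.2 Naive, Stable and Preferred Semantics

Fix $m$ disjoint symmetric triangles. A *module* is an AF consisting of these triangles and a set of *control arguments*. Its *value* is the number of its stable extensions that contain a control argument. An argument *blocks* a triangle if it attacks, and is attacked by, all three members. We use four kinds of modules.

**Unit module.** It has one isolated control argument and value $3^m$.

**Constant module.** Its control arguments form a copy of $H_h$, and they all block the same $m-e$ triangles. Its value is $h3^e$.

**Single module.** Take a table $(V,X)$ and identify its cells with distinct triangles. Reserve one further triangle $g$. The control arguments are the members of $V$ and some *selectors*. Each selector $s$ has an *offset* $f_s$ and a set $Z_s$ of marks.

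- Each $v\in V$ blocks $X_v$.
- The selectors attack each other and block $g$.
- Selector $s$ also blocks $Z_s$ and all but $f_s$ of the triangles outside $X\cup\{g\}$.

This module is symmetric. Choose any $J\subseteq V$, at most one selector, and one argument from each triangle not attacked by these. The result is stable: $v\in V\setminus J$ is attacked from $p_v$, and unused selectors are attacked by the chosen one or from $g$. Every stable extension has this form. So the value is $\sum_sW^+(f_s,Z_s)$ plus a term independent of the sets $Z_s$.

**Double module.** Here the same arguments address two tables, one through their outgoing attacks and one through their incoming attacks. Take a table $(V,X)$ and a shorter table $(V',X')$, and identify $V'$ with a subset of $V$. Place $X$, $X'$ and $g$ on distinct triangles. Let $P=\{p_v:v\in V\}$ be the private cells of $X$. The control arguments are $V$ and two kinds of selectors.

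- Each $v\in V$ blocks $p_v$ and attacks all arguments in the triangles of $X_v\cup X'$.
- Each $v\in V'$ is attacked by the first two arguments of every triangle in $X'_v$.
- All selectors attack each other and block $g$.
- An *upper* selector $s$ blocks a set $Z_s$ of marks of $X$, all of $X'$, and all but $f_s$ of the triangles outside $X\cup X'\cup\{g\}$.
- A *lower* selector $s$ blocks a set $Z_s$ of marks of $X'$, all of $P$, and all but $f_s$ of the triangles outside $X'\cup P\cup\{g\}$. It is also in mutual conflict with every member of $V\setminus V'$.

**Lemma 12.** *Up to a term independent of the sets $Z_s$, the value of a double module is*
$$\sum_{s\text{ upper}}W^+(f_s,Z_s)+\sum_{s\text{ lower}}W^-(f_s,Z_s),$$
*where the first sum refers to $(V,X)$ and the second to $(V',X')$. Every control argument lies in a stable extension.*

*Proof.* Extensions with an upper selector or without a selector are counted as in a single module. They cover $V$ and the upper selectors.

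Let $E$ be a stable extension with a lower selector $s$, so that $E\cap V\subseteq V'$. If $E$ meets $V$, it attacks all triangles of $X'\cup P$. It then attacks no member of $V'$, so $E\cap V=V'$. Such extensions exist, and their number does not depend on $Z_s$.

Otherwise, $E$ picks one argument from each triangle not blocked by $s$, subject only to attacking all of $V'$. A set $K\subseteq V'$ stays unattacked exactly when the third argument is picked in every unblocked triangle of $\bigcup_{v\in K}X'_v$. There are $3^{f_s+|\mathrm{free}(K)\setminus Z_s|}$ such choices. Inclusion–exclusion gives $W^-(f_s,Z_s)$. ∎

The *join* of several modules shares the triangles and adds mutual attacks between all control arguments of different modules.

**Lemma 13.** *A join of modules of these kinds that includes the unit module is stable-compact. Its number of stable extensions is the sum of the values, and all its preferred extensions are stable.*

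*Proof.* No triangle attacks the argument of the unit module. So every stable extension contains control arguments, necessarily from exactly one module. A set meeting that module's control arguments is stable in the join if and only if it is stable in the module. This gives the count. The unit module covers the triangle arguments, and each module covers its own control arguments.

Let $E$ be preferred. An argument not attacked by $E$ does not attack $E$. Every control argument attacks all its attackers, so by maximality it lies in $E^+$. A triangle argument not attacked by $E$ is therefore defended by $E$ against control arguments, and by itself within its triangle. So it belongs to $E$. ∎

**Proposition 14.** *Let $\sigma\in\{\mathit{naive},\mathit{stb},\mathit{pref}\}$ and $\varepsilon>0$. For all large $k$ there is a connected $\sigma$-compact AF with $k$ extensions and at most $3\log_3k+(\gamma_\sigma+\varepsilon)\lambda(\log_3k)$ arguments.*

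*Proof.* Fix $\beta$ with $\beta/\log q<1+\varepsilon$. Let $m$ be largest with $m^33^m\le k$, and put $\ell=\log m$. Let $L$ be the largest power of $q$ not exceeding $\ell/\log\ell$. Put $t_i=L^i$, and let $\mu$ be largest with $3\kappa t_\mu\le m$. Then $\log L\sim\log\ell$ and $\mu\le\ell/\log L$.

*Tables.* We use tables of lengths $t_2,\dots,t_\mu$. Table $i$ has $a_i=(\beta/\log q)\,i\log L\le2\ell$ address arguments. For naive semantics, each table gets a single module. Otherwise we form double modules from the pairs $(\mu,\mu-1),(\mu-2,\mu-3),\dots$, and a remaining table gets a single module. Since $t_2\ge2\ell+1$, in each role there are enough triangles for a selector of table $i$ to have any offset in $[0,m-3\kappa t_i]$.

*Selectors.* Put $e_0=\lceil\ell\rceil$ and $e_1=m-3\kappa t_2$. Assign to table $i$ the integers $e\ge e_0$ in $[m-3\kappa t_{i+1},\,m-3\kappa t_i)$. These intervals cover $[e_0,e_1)$. Cut the interval of table $i$ into at most $3\kappa L$ pieces of length at most $t_i$. For a piece starting at $e$, create two selectors of offset $e-a_i/2$.

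By Lemmas 11 and 12, each $e\in[e_0,e_1)$ now has two *switches*, belonging to different selectors. Each toggles one mark, and this changes the total value by a number divisible by $3^e$ but not by $3^{e+1}$.

*Setting the digits.* Join the table modules and the unit module, with all $Z_s$ empty. Add a constant module of value $h_0\in[1,3^{e_0}]$ that blocks all triangles, choosing $h_0$ so that the total is congruent to $k$ modulo $3^{e_0}$. This module also makes the join connected.

Suppose that the total is congruent to $k$ modulo $3^e$, where $e_0\le e<e_1$. The two switches for $e$ change it by $c3^e$ and $c'3^e$ with $c,c'\not\equiv0\pmod3$. They act on different summands, so their effects add. The numbers $0,c,c',c+c'$ cover all residues modulo $3$. Hence we can achieve congruence modulo $3^{e+1}$, and by induction modulo $3^{e_1}$.

A table module has value $O(L\,2^{2\ell}3^m)$, so the total is below $m^33^m\le k$. The remainder is therefore $h_13^{e_1}$ for some positive integer $h_1$. Since $k<(m+1)^33^{m+1}$, we have $\log h_1=O(L^2)$. One more constant module brings the total to $k$. Lemma 13 now gives the count and compactness. For naive semantics, note that the join is symmetric.

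*Size.* The triangles have $3m\le3\log_3k$ arguments. The selectors, the unit module and the constant modules add $O(\mu L+L^2)=o(\lambda(m))$. With single modules, the number of address arguments is
$$\sum_{i=2}^\mu a_i\le\frac\beta{\log q}\cdot\frac{\mu(\mu+1)}2\log L\le\frac\beta{\log q}\Bigl(\frac12+o(1)\Bigr)\lambda(m).$$
With double modules only every second index contributes, and $\frac12$ becomes $\frac14$. ∎

### 5.3 Stage and Semi-Stable Semantics

Under these semantics, a single set with a large range can disqualify exponentially many others. This lets one address mechanism serve all digits.

**Proposition 15.** *Let $\sigma\in\{\mathit{stage},\mathit{sem}\}$. For all large $k$ there is a connected $\sigma$-compact AF with $k$ extensions and at most $3\log_3k+O(\log\log k)$ arguments.*

*Proof.* Let $r$ be least with $2^{r-2}>\log_3k$. Put $k'=k-2^{r+2}$ and $m=\lfloor\log_3k'\rfloor$. For $1\le i\le r$, define $m_i=\min(2^{i-1},\,m-\sum_{j<i}m_j)$. For $\alpha\in\{0,1\}^r$, let $e(\alpha)=\sum_i\alpha_im_i$. Since $m_{r-1}=m_r=0$, each of $0,\dots,m$ is a value of $e$ at least four times.

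We form a set $B\subseteq\{0,1\}^r$. For each position $j$, take as many non-zero vectors with $e(\alpha)=j$ as the $j$th ternary digit of $k'$. Include the all-one vector among those for the leading digit. Finally add the zero vector. Then
$$\sum_{\alpha\in B}3^{e(\alpha)}=k'+1,\qquad B\ne\{0,1\}^r,\qquad|B|\le2m+3\le3m.$$

*The core.* Take $m$ symmetric triangles, divided into groups of sizes $m_1,\dots,m_r$. Choose distinct triangle arguments $x_\alpha$ for $\alpha\in B$. Add an argument $z$ and arguments $a_i^c,b_i^c$ for $i\le r$ and $c\in\{0,1\}$, with the following attacks:

- $a_i^0$ and $a_i^1$ attack each other, and so do $b_i^0$ and $b_i^1$;
- every $a$-argument is in mutual conflict with $z$ and with every $b$-argument;
- $a_i^0$ attacks all arguments in group $i$;
- $b_i^c$ attacks all triangle arguments except the $x_\alpha$ with $\alpha_i=c$;
- every triangle argument attacks $z$.

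Let $\Phi$ be a set of $2r+1$ *flags* $f_i^c$ and $f_*$. The arguments $a_i^c$ and $b_i^c$ *raise* $f_i^c$, and $z$ raises $f_*$. No conflict-free set raises both $f_i^0$ and $f_i^1$.

Let $\rho(E)$ consist of the range of $E$ in the core and the flags it raises. Call a set *optimal* if it maximizes $\rho$ among the conflict-free sets of the core (for stage semantics), or among its admissible sets (for semi-stable semantics).

*Optimal sets.* Write $a(\alpha)=\{a_i^{\alpha_i}:i\le r\}$, and define $b(\alpha)$ likewise. Let $R_\alpha$ consist of the whole core and the flags $f_i^{\alpha_i}$. A conflict-free set without $z$ satisfies $\rho(E)\subseteq R_\alpha$ for some $\alpha$. Equality holds for exactly the following sets, all stable in the core:

- the $3^{e(\alpha)}$ sets consisting of $a(\alpha)$ and one argument from each triangle it does not attack;
- the set $b(\alpha)\cup\{x_\alpha\}$, if $\alpha\in B$.

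A conflict-free set with $z$ contains only $b$-arguments besides $z$. Filling a missing position with a $b$-argument enlarges $\rho$ and preserves conflict-freeness and admissibility. So an optimal set with $z$ has the form $E_\alpha=b(\alpha)\cup\{z\}$.

If $\alpha\notin B$, then $E_\alpha$ is stable in the core and $\rho(E_\alpha)=R_\alpha\cup\{f_*\}$. It is optimal and disqualifies the sets listed above. If $\alpha\in B$, then $\rho(E_\alpha)$ misses $x_\alpha$, so the listed sets are optimal. In this case $E_\alpha$ is optimal among conflict-free sets but is not admissible.

The number $M$ of optimal sets is therefore $k'+1+2^r+|B|$ for stage semantics and $k'+1+2^r$ for semi-stable semantics. In both cases $7\le k-M\le2^{r+2}$. The zero vector, the all-one vector and any vector outside $B$ show that every core argument lies in an optimal set.

*Stage semantics.* Add the flags as arguments, and add a copy $H$ of $H_{k-M-1}$. Each core argument attacks the flags it raises and all of $H$. Each argument of $H$ attacks all flags. Each flag attacks the whole core.

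A non-empty conflict-free set lies in one of these three parts. For a subset of the core, the range is $\rho(E)\cup H$, which meets the core and misses a flag. For a subset of $H$, the range lies in $H\cup\Phi$, with equality exactly for the stable extensions of $H$. For a subset $E$ of $\Phi$, it is $E$ together with the core.

So the stage extensions are the optimal sets, the stable extensions of $H$, and $\Phi$. There are $k$ of them, and they cover all arguments.

*Semi-stable semantics.* We adapt the odd-cycle gadget in Figure 1 of Baumann et al. (2014). Put $\Phi_1=\{f_1^0,f_1^1\}$ and $\Phi_2=\Phi\setminus\Phi_1$. For each flag $f$, add a directed cycle $f[0]\to f[1]\to f[2]\to f[0]$. A core argument that raises $f$ attacks this entire cycle.

Add six parts $Y_{g,j}$, for $g\in\{1,2\}$ and $j\in\mathbb Z_3$. One is a copy of $H_{k-M-5}$ and the others are single arguments. With the core we have seven parts, and arguments in different parts attack each other. Every argument of $Y_{g,j}$ also attacks $f[j]$ for all $f\in\Phi_g$.

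An admissible set can contain $f[j+1]$ only if it attacks $f[j]$ from outside the cycle. So a non-empty admissible set meets exactly one of the seven parts.

If it meets the core, it is an admissible set of the core. Its range is then $\rho(E)$, with flags read as cycles, together with the six other parts.

If it meets $Y_{g,j}$, its range lies in the set $R^g$ formed by the seven parts and the cycles of $\Phi_g$. Equality holds exactly for the unions of a stable extension of $Y_{g,j}$ with $\{f[j+1]:f\in\Phi_g\}$.

The sets $R^1$ and $R^2$ are incomparable. An optimal set raises a flag and misses a flag in each $\Phi_g$, so its range is incomparable with both. Hence there are $M+(k-M-5)+5=k$ semi-stable extensions, and they cover all arguments.

Both AFs are connected and have $3m+O(r)$ arguments. ∎

*Proof of Theorems 2(1) and 3(1).* For $k$ in the stated range and above some constant, Propositions 14 and 15 give a connected compact AF with at most $n$ arguments. For the remaining $k\ge2$, take $k$ mutually attacking arguments. Lemma 10(2) brings the number of arguments to exactly $n$. ∎

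## 6 Discussion

We have determined asymptotically how far the spectra of compact AFs extend without a gap, and how many elements they have. This also describes the reach of the counting tests of Baumann et al. (2014). Below the bounds in part 1 of our theorems, the numbers of arguments and extensions alone can never refute compact realizability. Above the bounds in part 2, they refute it for all but a vanishing fraction of the possible family sizes.

The five semantics fall into three groups. Under naive semantics an argument has one relevant neighbourhood, and Theorem 2 is equally a statement about maximal independent sets of graphs. Under stable and preferred semantics an argument has two, which can serve different groups of digits. Under stage and semi-stable semantics, rare sets can disqualify common ones, and logarithmically many extra arguments suffice.

Several questions remain open. We do not know the best constants in Theorem 3, or whether they agree for the two semantics. We also do not know whether $\mathcal P_{\mathit{stb}}(n)=\mathcal P_{\mathit{pref}}(n)$ for all $n$. Finally, our gaps are found by counting, and it would be interesting to name an explicit missing number near the threshold.
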